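\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vecc}{\operatorname{vec}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\wh}{\widehat}
\newcommand{\BW}{\widehat B^{\mathrm{CW}}}
\newcommand{\BT}{\widehat B^{\mathrm{CWT}}}
\newcommand{\BN}{\widehat B^{\mathrm{CWN}}}

\begin{document}
\title{Exact Minimax Tensor Response Regression under the $t$-Distribution without Moment or Eigenvalue Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regression with a tensor response and tensor $t$-errors is a model for heavy-tailed array data. With $n$ observations, $p$ response entries and $s$ nonzero coefficients, Wang, Zhang and Mai (2023) obtained the estimation rate $\sqrt{s\log(p)/n}$. They required more than four degrees of freedom, well-conditioned scale matrices, and bounds on the sparsity and on the relative sizes of the modes. We remove these requirements, replace $\log p$ by $\log(ep/s)$, and obtain the best possible leading constant. We then prove a stronger result for tensors whose mode sizes are $o(n)$, with no mode larger than the product of the others. The data can be turned, in polynomial time, into an estimate of the whole coefficient tensor that is asymptotically normal in total variation. Its covariance is known and is within a factor $1+o(1)$ of the Gaussian oracle covariance. As a consequence, the exact asymptotic minimax error is attained for all scale matrices, however ill-conditioned, at every sparsity level and in every norm, without knowledge of the scale matrices or the degrees of freedom.
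\end{abstract}

\noindent\textbf{Keywords:} Adaptive estimation, Heavy tails, Minimax constant, Tensor analysis, Total variation.

\section{Introduction}

In neuroimaging and related fields, each subject contributes a multiway array of measurements. Tensor response regression relates this array to a few covariates (Li and Zhang 2017; Sun and Li 2017). Since such data often have heavy tails, Wang, Zhang and Mai (2023), henceforth WZM, modeled the error as a tensor normal variable divided by $\sqrt{\chi^2_\nu/\nu}$. Their high-dimensional one-step estimator (HOST) weights each observation by its inverse squared residual norm.

Let the response have size $p_1\times\cdots\times p_M$ and let $p=\prod_m p_m$. Theorem 6 of WZM bounds the $\ell_2$ and $\ell_1$ errors of HOST by multiples of $\sqrt{s\log(p)/n}$ and $s\sqrt{\log(p)/n}$, in the setting $p\gg n\gg\log p$. Apart from a regular design, it assumes that
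\begin{equation}\label{old}
\nu>4,\qquad c^{-1}I\preceq\Sigma_m\preceq cI,\qquad p_m^2\log p\ll np,\qquad s\sqrt{\log n}\,\log p\ll n\sqrt p,
\end{equation}
where $\Sigma_m$ is the scale matrix of mode $m$. Their Theorem 7 is a lower bound with $\log(ep/s)$ in place of $\log p$, for the worst case over $\nu$ and the $\Sigma_m$. The first two conditions in \eqref{old} are real restrictions. The imaging data of WZM resemble a sample with $\nu=1.5$, and a strong common factor or a smooth image makes $\Sigma_m$ ill-conditioned. In that case the Euclidean norm of a residual need not concentrate, so it no longer reveals the latent scale of the observation.

Several lines of work are related. Llosa-Vite and Maitra (2022) studied likelihood methods for elliptical tensor models, and Song et al.\ (2026) obtained rates for Huber tensor regression under moment conditions. Novikov, Steurer and Tiegel (2023) estimated an elliptical location without moments. Inverse norm weights are known to be efficient for high-dimensional location testing (Feng, Liu and Ma 2021). The corresponding estimator has a normal approximation over rectangles, under conditions on the correlation matrix (Yan, Zhao and Feng 2025; see also Feng 2026). He and Cheng (2026) gave guarantees free of condition numbers for estimating a tensor normal covariance. For sparse means in white Gaussian noise, the minimax constant is classical (Donoho et al.\ 1992; Abramovich et al.\ 2006; Su and Cand\`es 2016). Strong correlation can change even the rate (Kotekal and Gao 2023). We know of no result that attains the exact minimax error under $t$-errors with an unknown, unrestricted set of scale matrices.

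This article makes three contributions.

First, we give a polynomial-time estimator that needs none of the four conditions in \eqref{old}. It adapts to $s$, $\nu$ and the scale matrices, closes the logarithmic gap between the two bounds of WZM, and has an unimprovable leading constant (Theorem \ref{t1}).

Second, we reduce the tensor $t$ model to a Gaussian mean model with \emph{known} covariance (Theorem \ref{t2}). The approximation holds in total variation, jointly for all coefficients. For modes of comparable size it needs only $p_m=o(n)$, so $p$ may be almost as large as $n^M$.

Third, we show that the minimax error at each individual $(\Sigma_1,\dots,\Sigma_M,\nu)$ equals that of the Gaussian oracle up to a factor $1+o(1)$. In the range of Theorem \ref{t2}, one estimator attains it for all these parameters (Theorem \ref{t3}).

Section \ref{s2} sets up the model, Section \ref{s3} constructs the estimators, and Section \ref{s4} states their properties. Section \ref{s5} discusses limitations. The proofs are in the Appendix.

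\section{Tensor notation and the regression model}\label{s2}

\subsection{Notation}

We identify a tensor $U\in\mathbb R^{p_1\times\cdots\times p_M}$ with its vectorization in $\mathbb R^p$. Its mode-$m$ matricization $U_{(m)}$ has the mode-$m$ fibers as its $p_{-m}=p/p_m$ columns. Put $\bar p=\max_m p_m$. The entrywise $\ell_a$ norm is $\|\cdot\|_a$, the number of nonzero entries is $\|\cdot\|_0$, and $\|\cdot\|_F$ is the Frobenius norm. Without a subscript, $\|\cdot\|$ is the Euclidean or operator norm. We write $|y|_{(j)}$ for the $j$-th largest absolute entry of $y$, $\preceq$ for the semidefinite order, and $\TV$ for total variation distance.

\subsection{Model}

The model of WZM, in vectorized form, is
\begin{equation}\label{model}
Y_i=BX_i+G_i^{-1/2}Z_i,\qquad Z_i\sim N(0,\Sigma),\qquad G_i\sim\chi^2_\nu/\nu,\qquad i=1,\dots,n.
\end{equation}
All $Z_i$ and $G_i$ are independent, and $G_i=1$ if $\nu=\infty$. The matrix $\Sigma=\Sigma_M\otimes\cdots\otimes\Sigma_1$ is positive definite, the $X_i\in\mathbb R^q$ are fixed, and $B\in\mathbb R^{p\times q}$ is the matricized coefficient tensor. Put
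\[
d=pq,\qquad \Sigma_X=\frac1n\sum_iX_iX_i^T,\qquad V=(n\Sigma_X)^{-1}\otimes\Sigma,\qquad v=\max_jV_{jj}.
\]
Our benchmark is the \emph{Gaussian oracle}, who knows $V$ and observes a draw from $N(\vecc B,V)$. By comparison, least squares in \eqref{model} has covariance $\nu V/(\nu-2)$ if $\nu>2$, and has no variance otherwise.

\section{Contrast-weighted estimation}\label{s3}

\subsection{Contrasts and weights}\label{s31}

Let $\bar X_i=\Sigma_X^{-1/2}X_i$ and $c_0=\max_i\|\bar X_i\|^2$. Call a set $J$ of $q$ indices a \emph{base} if its vectors $\bar X_j$ can be ordered so that each is at distance at least $2^{-1/2}$ from the span of its predecessors. After any $n/(2c_0)$ or fewer indices are deleted, the rest satisfy $\sum\bar X_i\bar X_i^T\succeq nI/2$. A greedy search among them therefore finds a base. All bases below are chosen in this way and are disjoint.

The \emph{exact fit} on $J$ is $B_J=Y_JX_J^{-1}$, where $Y_J$ and $X_J$ have columns $Y_j$ and $X_j$, $j\in J$. A base and one further index $i$ give a \emph{contrast} $D=Y_i-B_JX_i$, which does not depend on $B$. We form $o(n)$ contrasts from disjoint index sets and use them to build a preconditioning matrix $P$ with $p$ columns. The choices of $P$ are given in the next two subsections. Let $\mathcal I$ be the set of unused indices. Given $P$, we proceed as follows.

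\begin{enumerate}
\item Let $L=\lceil10\log n\rceil$. Divide $\mathcal I$ as evenly as possible into $3\lfloor n/(12c_0qL)\rfloor$ \emph{cells}, each containing $L$ bases. Arrange the cells in \emph{triples}.
\item In each cell, give the $L$ exact fits the distance $\|P(B_J-B_{J'})\Sigma_X^{1/2}\|_F$. Among balls centered at a fit and containing more than half of the fits, take the smallest, breaking ties by index. Its center is the \emph{pilot} of the cell.
\item For $i\in\mathcal I$, let $B'$ and $B''$ be the pilots of the other two cells in its triple. Set
\[
w_i=1\big/\big\langle P(Y_i-B'X_i),\,P(Y_i-B''X_i)\big\rangle .
\]
\item Compute $\wh A=\sum_{\mathcal I}w_iX_iX_i^T$ and the contrast-weighted estimator $\BW=\big(\sum_{\mathcal I}w_iY_iX_i^T\big)\wh A^{-1}$.
\end{enumerate}

Step 2 is the selection rule of Nemirovski and Yudin (1983); see also Hsu and Sabato (2016). Step 3 follows the idea of Grubbs (1948): with two independent pilots, the squared pilot error does not enter the estimated variance. Here and below, the output may be arbitrary if a weight or a covariance fails to be positive. This event is covered by the probabilities in our theorems.

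\subsection{The sparse estimator}

Let $k=\min(p,\lfloor\sqrt n\rfloor)$, and let $\Pi$ extract the first $k$ coordinates of a vector in $\mathbb R^p$. From $8k$ contrasts, compute
\[
P_0=\Big(\sum_{l=1}^{8k}\Pi D_lD_l^T\Pi^T\Big)^{-1/2}\Pi ,
\]
and let $y=\vecc\BW$ with $P=P_0$. Put $\zeta=(\log n)^4/k+(\log p)/n$ and
\[
\wh v=(1+\zeta^{1/4})\,\max_{l\le q}(\wh A^{-1})_{ll}\,\max_{j\le p}\frac1n\sum_{i\in\mathcal I}w_i(Y_i-\BW X_i)_j^2 .
\]
For a chosen error probability $\delta\in(0,1)$, define
\begin{equation}\label{thr}
\lambda_j=\sqrt{\wh v}\Big\{2+\sqrt{2\log\tfrac{4d}{j\delta}}\Big\},\qquad
\wh s=\min\big\{t\ge1:\ |y|_{(t+j)}\le\lambda_j\text{ for }1\le j\le d-t\big\}.
\end{equation}
The estimator $\BT$ soft-thresholds $y$ at level $\lambda_{\wh s}$. This rule is a variant of false discovery rate thresholding (Abramovich et al.\ 2006). The integer $\wh s$ is a lower confidence bound for the sparsity, in the spirit of Meinshausen and Rice (2006).

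\subsection{Completing the noise to a known normal law}

Our second estimator uses the tensor structure. Put
\[
\gamma=\Big\{\frac{\bar p+\bar p^2/\sqrt p}{n}+\frac{(\log n)^4}{\sqrt{\min(n,p)}}\Big\}^{1/6},\qquad N=\lceil\gamma^2n\rceil .
\]
Compute $P_0$ as above, and form two further batches of $N$ contrasts.

\begin{enumerate}
\item In the first batch, let $f_{lm}$ be the first mode-$m$ fiber of $D_l/\|P_0D_l\|$. Put $S_m=\sum_lf_{lm}f_{lm}^T$ and $P=S_M^{-1/2}\otimes\cdots\otimes S_1^{-1/2}$. Compute $w_i$, $\wh A$ and $\BW$ with this $P$.
\item In the second batch, let $U_l=PD_l/\|PD_l\|$, and put
\[
\wh\Psi_m=\frac{p_m}N\sum_lU_{l(m)}U_{l(m)}^T,\qquad \wh\Psi=\wh\Psi_M\otimes\cdots\otimes\wh\Psi_1,\qquad
\widetilde V=\wh A^{-1}\otimes p^{-1}P^{-1}\wh\Psi P^{-1}.
\]
\item Draw $\omega$ uniformly from $[0,1]$. Let $\bar w$ be the average weight, and round $e^\gamma/\bar w$ upward to the grid $\{e^{\gamma(j+\omega)}:j\in\mathbb Z\}$. Call the result $\wh\tau$, and put $\wh V=(n\Sigma_X)^{-1}\otimes(\wh\tau/p)P^{-2}$.
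\item Obtain $\vecc\BN$ by adding a draw from $N(0,\wh V-\widetilde V)$ to $\vecc\BW$.
\end{enumerate}

The reason for adding noise is as follows. To treat $\BW$ as normal with covariance $\widetilde V$ in total variation, one would need the relative Frobenius error of $\widetilde V$ to vanish. With about $\bar p^2$ parameters to estimate, this calls for $n\gg\bar p^2$. Step 4 instead turns the error of $\widetilde V$ into a hidden, nearly centered perturbation of the known target $\wh V$, and its first-order effect averages out. The aim of making an error distribution free of an unknown variance goes back to Stein (1945). A related second-order effect underlies sample amplification (Axelrod et al.\ 2024).

\section{Theoretical properties}\label{s4}

Throughout, $M$ and $q$ are fixed and $n\to\infty$. We use the following assumptions.
\begin{enumerate}[({A}1)]
\item $\nu\in[\nu_0,\infty]$, for an arbitrary fixed $\nu_0>0$.
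\item $\Sigma_X$ is invertible and $c_0=\max_iX_i^T\Sigma_X^{-1}X_i$ is bounded.
\item $\log p=o(n)$ and $(\log n)^4=o(p)$.
\item $\bar p+\bar p^2/\sqrt p=o(n)$ and $(\log n)^8=o(p)$.
\end{enumerate}
Positive constants $c,C,C_1,\dots$ depend only on $M$, $q$, $\nu_0$ and the bound in (A2). All statements are uniform in $B$, $\Sigma$ and $\nu$.

\subsection{Sparse estimation with the sharp constant}

\begin{theorem}\label{t1}
Assume (A1)--(A3), and let $n$ be sufficiently large. Let $\delta\in(0,1)$, $1\le s\le d$ and $\|B\|_0\le s$. Let $\Sigma$ be any positive definite matrix, separable or not. With probability at least $1-\delta-C/n$, for all $a\in[1,2]$,
\[
\|\BT-B\|_a\le(1+\zeta^{1/4})\,s^{1/a}\sqrt v\,\Big\{\sqrt{2\log(d/s)}+9\sqrt{\log(4/\delta)}\Big\}.
\]
\end{theorem}

Under the assumptions of WZM, $v=O(1/n)$. The choice $\delta=1/p$ then gives both of their rates, with failure probability $1/p+C/n$. A fixed $\delta$ gives the rates of their lower bound for every $s$. If $s=o(p)$, the bound is $(1+o(1))s^{1/a}\sqrt{2v\log(d/s)}$, and Theorem \ref{t3} shows that the constant $\sqrt2$ cannot be lowered for any $\nu$.

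We comment on the assumptions in turn. Assumption (A1) allows errors without a mean, and the estimators do not use $\nu_0$. Assumption (A2) follows from the design condition of WZM. The first part of (A3) is also assumed by WZM, and we use it only to estimate $v$. The second part is slightly stronger than their formal condition $\log n=o(p)$, but both are automatic in their setting $p\gg n$. Some growth of $p$ is needed for Gaussian efficiency, because the Fisher information for $B$ is $(\nu+p)/(\nu+p+2)$ times that of the oracle (WZM, Theorem 1).

\subsection{Normality in total variation}

\begin{theorem}\label{t2}
Assume (A1), (A2) and (A4), so that $\gamma\to0$. Uniformly over all $B\in\mathbb R^{p\times q}$, all positive definite $\Sigma_1,\dots,\Sigma_M$ and all $\nu\ge\nu_0$,
\[
\Pr\big(V\preceq\wh V\preceq e^{3\gamma}V\big)\to1,\qquad
\TV\big\{(\wh V,\vecc\BN),\ (\wh V,\vecc B+\wh V^{1/2}g)\big\}\to0,
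\]
where $g\sim N(0,I_d)$ is independent of $\wh V$. If $\Sigma$ is known, a modified estimator has these properties with (A4) replaced by $(\log n)^8=o(p)$.
\end{theorem}

Any procedure for a normal mean with known covariance can thus be applied to $(\BN,\wh V)$, and its error probabilities change by $o(1)$. This includes tests and simultaneous confidence regions of any shape. The normal limits in WZM are for fixed $p$.

Since $\bar p^2/\sqrt p=\max_mp_m\sqrt{p_m/p_{-m}}$, the first part of (A4) reduces to $\bar p=o(n)$ whenever $p_m=O(p_{-m})$ for all $m$.

\subsection{Exact minimaxity for every scale matrix}

Fix $1\le s\le d$, $\delta\in(0,1)$ and any norm $\|\cdot\|_*$ on $\mathbb R^d$. For a positive definite $W$, define the Gaussian minimax error
\[
\phi(W)=\inf\Big\{t:\ \text{some rule }T\text{ satisfies }\sup_{\|\theta\|_0\le s}\Pr\big(\|T(\theta+W^{1/2}g)-\theta\|_*>t\big)\le\delta\Big\}.
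\]
The rule may be randomized and may depend on $W$.

\begin{theorem}\label{t3}
Assume (A1) and (A2).
\begin{enumerate}[(a)]
\item Under (A4), there is an estimator $\wh B$, not depending on $\Sigma$ or $\nu$, such that
\[
\sup_{\|B\|_0\le s}\Pr\big\{\|\wh B-B\|_*>e^{3\gamma}\phi(V)\big\}\le\delta+o(1).
\]
The $o(1)$ is uniform in $\Sigma_1,\dots,\Sigma_M$, $\nu$, $s$, $\delta$ and the norm. If the estimator may use $\Sigma$, then $(\log n)^8=o(p)$ suffices for this bound with a factor $1+o(1)$.
\item For each $\Sigma$ and $\nu$, every estimator $\wh B$, even one that uses $\Sigma$ and $\nu$, satisfies
\[
\sup_{\|B\|_0\le s}\Pr\Big\{\|\wh B-B\|_*>\frac{\phi(V)}{1+C\sqrt{\log(n)/n}}\Big\}\ge\Big(1-\frac1n\Big)\delta .
\]
\item For the $\ell_a$ norm with $a\in[1,2]$, fixed $\delta$ and $s=o(d)$,
\[
\phi(vI_d)=(1+o(1))\,s^{1/a}\sqrt{2v\log(d/s)}.
\]
\end{enumerate}
\end{theorem}

Parts (a) and (b) say that neither the heavy tails nor the unknown scale matrices cost anything to first order. They include the case of $s$ proportional to $p$. Their proofs use only that the parameter set is a nonzero symmetric cone, so they also apply to group sparse or low-rank coefficient tensors.

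The error $\phi(V)$ can be far below the bound of Theorem \ref{t1}. For example, take $q=1$, $\Sigma_X=1$, $\Sigma_m=(1-\rho)I+\rho\mathbf1\mathbf1^T$ with $0<\rho<1$, and $4Ms\le\min_mp_m$. Every $2s$-sparse $u$ satisfies
\[
u^T\Sigma^{-1}u\ge(1-\rho)^{-M}\Big(1-\sum_m\frac{2s}{p_m}\Big)\|u\|^2\ge\tfrac12(1-\rho)^{-M}\|u\|^2 .
\]
For the $\ell_2$ norm and fixed $\delta$, the usual bound for sparsity-constrained least squares (Raskutti, Wainwright and Yu 2011) gives $\phi(V)=O\{(1-\rho)^{M/2}\sqrt{s\log(ep/s)/n}\}$. Theorem \ref{t3} delivers this gain however fast $\rho$ tends to one.

\subsection{Comparison with the estimator that knows the latent scales}

The upper bounds rest on one expansion. Let $P$ be any function of the contrasts, and put
\[
A=\sum_{i\in\mathcal I}G_iX_iX_i^T,\qquad \tau=\tr(P\Sigma P^T),\qquad r=\frac{\tau}{\|P\Sigma P^T\|},\qquad \epsilon=\frac{(\log n)^2}{\sqrt r}.
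\]

\begin{proposition}\label{p1}
Assume (A1) and (A2), and let $n$ be large. There is an event $\mathcal G$, determined by $G=(G_1,\dots,G_n)$ and of probability at least $1-C/n$, on which
\begin{equation}\label{Aconc}
\big\|(n\Sigma_X)^{-1/2}A(n\Sigma_X)^{-1/2}-I\big\|\le C\Big\{\sqrt{\frac{\log n}{n}}+\frac{n-|\mathcal I|}n\Big\}.
\end{equation}
Conditionally on $G\in\mathcal G$ and on $P$ with $\epsilon\le1$, the following hold.
\begin{enumerate}[(a)]
\item There are independent $p\times q$ matrices $\Gamma$ and $R$, where $\Gamma$ is standard normal and $\E e^{\langle U,R\rangle}\le e^{C\epsilon^2\|U\|_F^2}$ for all $U$, such that with probability at least $1-1/n$,
\[
\BW-B=\Sigma^{1/2}(\Gamma+R)A^{-1/2},\qquad \max_{i\in\mathcal I}|\tau w_i/G_i-1|\le C\epsilon .
\]
\item $\TV(\Gamma+R,\Gamma)\le C\epsilon^2\sqrt p$.
\item $\|\tau A^{-1/2}\wh AA^{-1/2}-I\|=O_P(\epsilon^2+\epsilon n^{-1/2}\log n)$.
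\end{enumerate}
\end{proposition}

The term $\Sigma^{1/2}\Gamma A^{-1/2}$ is the error of weighted least squares with the unobserved weights $G_i$. Its independence from the remainder is the device used by Rothenberg (1984) in fixed dimension. Under the eigenvalue condition in \eqref{old}, one may take $P=I$ and use no contrasts. The law of $\BW$ is then within $C(\log n)^4/\sqrt p+C/n$ of the law of this infeasible estimator, for all mode sizes.

\section{Discussion}\label{s5}

A large response makes the latent scale of each observation estimable, and a vanishing fraction of the sample suffices to remove the effect of ill-conditioning. Together these facts bring tensor $t$ regression to Gaussian accuracy.

Three limitations remain. Assumption (A4) restricts the mode sizes more than WZM do. We need it only for exact adaptation to $\Sigma$, and we do not know whether it is necessary there. The estimators of Theorems \ref{t1} and \ref{t2} run in polynomial time, but Theorem \ref{t3}(a) also calls a Gaussian minimax rule, which depends on $s$ and may be expensive to compute. Finally, the batch sizes were chosen to keep the proofs short, and we have not studied them numerically.

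\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abramovich, F., Benjamini, Y., Donoho, D. and Johnstone, I. (2006). Adapting to unknown sparsity by controlling the false discovery rate. \emph{Ann. Statist.} 34.
\item Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2024). On the statistical complexity of sample amplification. \emph{Ann. Statist.} 52.
\item Donoho, D., Johnstone, I., Hoch, J. and Stern, A. (1992). Maximum entropy and the nearly black object. \emph{J. R. Statist. Soc. B} 54.
\item Feng, L. (2026). High-dimensional data analysis for elliptically symmetric distributions. arXiv:2604.13944.
\item Feng, L., Liu, B. and Ma, Y. (2021). An inverse norm sign test of location parameter for high-dimensional data. \emph{J. Bus. Econom. Statist.} 39.
\item Grubbs, F. (1948). On estimating precision of measuring instruments and product variability. \emph{J. Amer. Statist. Assoc.} 43.
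\item He, H. and Cheng, G. (2026). Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.
\item Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. \emph{J. Mach. Learn. Res.} 17.
\item Ingster, Y. and Suslina, I. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Kotekal, S. and Gao, C. (2023). Sparsity meets correlation in Gaussian sequence model. arXiv:2312.09356.
\item Li, L. and Zhang, X. (2017). Parsimonious tensor response regression. \emph{J. Amer. Statist. Assoc.} 112.
\item Llosa-Vite, C. and Maitra, R. (2022). Elliptically-contoured tensor-variate distributions with application to improved image learning. arXiv:2211.06940.
\item Meinshausen, N. and Rice, J. (2006). Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. \emph{Ann. Statist.} 34.
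\item Nemirovski, A. and Yudin, D. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.
\item Novikov, G., Steurer, D. and Tiegel, S. (2023). Robust mean estimation without moments for symmetric distributions. \emph{NeurIPS} 36.
\item Raskutti, G., Wainwright, M. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory} 57.
\item Rothenberg, T. (1984). Approximate normality of generalized least squares estimates. \emph{Econometrica} 52.
\item Song, Z., Liu, J., Lian, H. and Zhao, W. (2026). Robust tensor regression with nonconvexity: algorithmic and statistical theory. arXiv:2605.07448.
\item Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. \emph{Ann. Math. Statist.} 16.
\item Su, W. and Cand\`es, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. \emph{Ann. Statist.} 44.
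\item Sun, W. W. and Li, L. (2017). STORE: sparse tensor response regression and neuroimaging analysis. \emph{J. Mach. Learn. Res.} 18.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Wang, N., Zhang, X. and Mai, Q. (2023). High-dimensional tensor response regression using the $t$-distribution. arXiv:2306.12125.
\item Yan, G., Zhao, P. and Feng, L. (2025). Inverse norm weighted maxsum test for high dimensional location parameters. arXiv:2501.14168.
\end{list}}

\appendix

\section{Preliminaries}

We use the inequalities of Hoeffding and Bernstein and the basic properties of the sub-Gaussian norm $\|\cdot\|_{\psi_2}$. We also use three standard facts. The first two are in Vershynin (2018), and the third follows from Pinsker's inequality.
\begin{enumerate}[({F}1)]
\item The singular values of a standard normal $k\times l$ matrix, $k\le l$, lie within $\sqrt k+t$ of $\sqrt l$ with probability at least $1-Ce^{-ct^2}$.
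\item A centered $1$-Lipschitz function of a uniform point on the unit sphere of $\mathbb R^p$ has $\psi_2$ norm at most $C/\sqrt p$.
\item $\TV\{N(0,W_1),N(0,W_2)\}\le C\|W_1^{-1}\|\,\|W_1-W_2\|_F$.
\end{enumerate}

Under (A1), the $G_i$ have mean one and bounded sub-exponential norm. Chernoff's bound gives
\begin{equation}\label{small}
\Pr(G_i\le x)\le(ex)^{\nu_0/2},\qquad 0<x\le1/e.
\end{equation}
For a base $J$, the matrix $\bar X_J$ has bounded columns and $|\det\bar X_J|\ge2^{-q/2}$. Its singular values therefore lie in $[c,C]$.

It follows that the contrasts can be written as $D_l=\sigma_lZ_l'$, where the $Z'_l$ are independent $N(0,\Sigma)$ vectors, independent of $G$. For the contrast formed from $(i,J)$, we have $G_i^{-1}\le\sigma_l^2\le G_i^{-1}+C\sum_{j\in J}G_j^{-1}$.

\begin{lemma}\label{l1}
With probability at least $1-Ce^{-ck}$, we have $\tr(P_0\Sigma P_0^T)\ge ck\,\|P_0\Sigma P_0^T\|$.
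\end{lemma}

\begin{proof}
The eigenvalues of $P_0\Sigma P_0^T$ are the reciprocals of those of $S=\sum_{l\le8k}\sigma_l^2g_lg_l^T$, where the $g_l=(\Pi\Sigma\Pi^T)^{-1/2}\Pi Z_l'$ are standard normal. By \eqref{small} and Markov's inequality, we can choose $C_1$ so that $\Pr(\sigma_l\notin[C_1^{-1},C_1])\le1/32$. With probability at least $1-e^{-ck}$, at most $k/2$ of the $\sigma_l$ fall outside this interval.

By (F1), the remaining terms of $S$ sum to a matrix with spectrum in $[ck,Ck]$, with probability at least $1-Ce^{-ck}$. The exceptional terms add a positive semidefinite matrix of rank at most $k/2$. Hence all eigenvalues of $S$ are at least $ck$, and at least $k/2$ of them are at most $Ck$.
\end{proof}

\section{Proof of Proposition \ref{p1}}

The procedure is equivariant under linear changes of the predictor, so we assume $\Sigma_X=I$. By \eqref{small}, choose $C_2$ so that $\Pr(\sum_{j\in J}G_j^{-1}\le C_2)\ge0.9$ for each base. Let $\mathcal G$ be the event that \eqref{Aconc} holds, that $\max_iG_i\le C\log n$, and that more than half of the bases in every cell satisfy $\sum_{j\in J}G_j^{-1}\le C_2$. The inequalities of Bernstein and Hoeffding give $\Pr(\mathcal G^c)\le C/n+ne^{-0.32L}\le C/n$. From now on we condition on $G\in\mathcal G$ and on $P$.

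\medskip\noindent\emph{Step 1: the weights.}
Put $\xi_i=\Sigma^{-1/2}Z_i$ and $H=\Sigma^{1/2}P^TP\Sigma^{1/2}/\tau$. Then $\tr H=1$ and $\|H\|_F^2\le\|H\|=1/r$. By Bernstein's inequality in the eigenbasis of $H$, the event
\[
\mathcal E=\Big\{\max_{i,j\in\mathcal I}\big|\xi_i^TH\xi_j-1_{\{i=j\}}\big|\le C\sqrt{\log(n)/r}\Big\}
\]
has probability at least $1-1/n$.

On $\mathcal E$, the quantity $\|P(B_J-B)\|_F^2/\tau$ lies between two constant multiples of $\sum_{j\in J}G_j^{-1}$. So more than half of the fits in a cell are within distance $C_3\sqrt\tau$ of $B$. The selected ball has radius at most $2C_3\sqrt\tau$ and contains one of these fits. Thus the pilot is within $3C_3\sqrt\tau$ of $B$, and its base $\wh J$ satisfies $\sum_{j\in\wh J}G_j^{-1}\le C_4$.

For each cell, define on the whole sample space
\[
\Delta=\Sigma^{-1/2}(B_{\wh J}-B)\,1\Big\{\sum_{j\in\wh J}G_j^{-1}\le C_4\Big\}.
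\]
For $i\in\mathcal I$, let $\Delta'$ and $\Delta''$ belong to the other two cells of its triple $T$, and put
\[
u_i=(\xi_i-G_i^{1/2}\Delta'X_i)^TH(\xi_i-G_i^{1/2}\Delta''X_i).
\]
On $\mathcal E$ we have $\tau w_i/G_i=1/u_i$. Each of $\Delta'X_i$ and $\Delta''X_i$ is a combination, with bounded coefficients, of $q$ vectors $\xi_j$ from its own cell. Therefore, on the whole sample space,
\begin{equation}\label{ui}
|u_i-1|\le C\log n\,\max_{j,l\in T}\big|\xi_j^TH\xi_l-1_{\{j=l\}}\big| .
\end{equation}
On $\mathcal E$ the right side is at most $\eta=C\epsilon/\sqrt{\log n}$, and $\eta\le1/4$ for large $n$. Let $e_i$ be $\tau w_i/G_i-1$ clipped to $[-2\eta,2\eta]$. No clipping occurs on $\mathcal E$, which proves the bound on the weights in (a).

\medskip\noindent\emph{Step 2: the expansion.}
Let $x_i=G_i^{1/2}A^{-1/2}X_i$, so that $\sum_{\mathcal I}x_ix_i^T=I$. With sums over $\mathcal I$, put
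\[
\Gamma=\sum\xi_ix_i^T,\qquad R_0=\sum e_i\xi_ix_i^T,\qquad K=\sum e_ix_ix_i^T .
\]
Then $\Gamma$ is standard normal and $\|K\|\le2\eta\le1/2$. On $\mathcal E$,
\[
\Sigma^{-1/2}(\BW-B)A^{1/2}=(\Gamma+R_0)(I+K)^{-1}=\Gamma+R,
\]
where we define, on the whole sample space,
\[
R=(R_0-\Gamma K)(I+K)^{-1}=\sum e_i(\xi_i-\Gamma x_i)x_i^T(I+K)^{-1}.
\]
Replacing every $\xi_i$ by $\xi_i-\Gamma x_i$ amounts to shifting $B$, and the weights are invariant under such shifts. So $R$ is a function of the residuals $\xi_i-\Gamma x_i$, and is independent of $\Gamma$.

Each $e_i$ depends only on the errors in its triple, and does not change when all of them change sign. Hence $R$ is symmetric, and $\langle U,R_0\rangle$ is a sum of independent symmetric terms, one for each triple. The term of $T$ is at most $2\eta\sum_{i\in T}|\xi_i^TUx_i|$ in absolute value. Since $|T|\le C\log n$, its $\psi_2$ norm is at most $C\epsilon(\sum_{i\in T}\|Ux_i\|^2)^{1/2}$. Summing the squares gives $\|\langle U,R_0\rangle\|_{\psi_2}\le C\epsilon\|U\|_F$. Moreover,
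\[
|\langle U,R\rangle|\le\sum_{j,l\le q}\big\{2|(U^TR_0)_{jl}|+4\eta|(U^T\Gamma)_{jl}|\big\}.
\]
So $\langle U,R\rangle$ is centered with $\psi_2$ norm at most $C\epsilon\|U\|_F$. This proves (a).

\medskip\noindent\emph{Step 3: total variation.}
Write the bound in (a) as $\E e^{\langle U,R\rangle}\le e^{b^2\|U\|_F^2/2}$, with $b=C\epsilon$. Let $R'$ be an independent copy of $R$, and let $g$ be standard normal and independent of $R'$. The second moment identity for normal mixtures (Ingster and Suslina 2003) gives, for $b<1$,
\[
1+\chi^2(\Gamma+R\,\|\,\Gamma)=\E e^{\langle R,R'\rangle}\le\E e^{b^2\|R'\|_F^2/2}=\E e^{b\langle g,R'\rangle}\le\E e^{b^4\|g\|^2/2}=(1-b^4)^{-d/2}.
\]
This proves (b) when $b^4d\le1/2$. Otherwise (b) is trivial.

\medskip\noindent\emph{Step 4: the matrix $\wh A$.}
On $\mathcal E$, the matrix in (c) equals $K$, and $\|K+\sum(u_i-1)x_ix_i^T\|\le2\eta^2$. The variables $\xi_i$, $\Delta'$ and $\Delta''$ are independent and symmetric, so $\E u_i=1$. Bounding the squared maximum in \eqref{ui} by a sum of squares gives $\E(u_i-1)^2\le C(\log n)^2|T|^2/r\le C\epsilon^2$. The triples are independent, $\sum\|x_i\|^2=q$, and $\|x_i\|^2\le C\log(n)/n$. Hence
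\[
\E\Big\|\sum(u_i-1)x_ix_i^T\Big\|_F^2\le C\epsilon^2\sum_T\Big(\sum_{i\in T}\|x_i\|^2\Big)^2\le C\epsilon^2\frac{(\log n)^2}n .
\]
This proves (c).\qed

\section{Proof of Theorem \ref{t1}}

The thresholding step needs only marginal tail bounds.

\begin{lemma}\label{l2}
Let $y=\theta+z\in\mathbb R^d$, where $\|\theta\|_0\le s$ and $\E e^{tz_j}\le e^{v_1t^2/2}$ for all $j$ and $t$. Let $\wh\theta$ be the soft-thresholding estimator given by \eqref{thr}. Outside an event of probability at most $\delta$, for all $\wh v\ge v_1$ and $a\in[1,2]$,
\[
\|\wh\theta-\theta\|_a\le s^{1/a}\sqrt{\wh v}\,\big\{\sqrt{2\log(d/s)}+9\sqrt{\log(4/\delta)}\big\}.
\]
\end{lemma}

\begin{proof}
Let $S$ be a set of $s$ indices containing the support of $\theta$. Put $h_j=\exp\{(|z_j|/\sqrt{v_1}-2)_+^2/2\}$. Then
\[
\E h_j\le1+\int_0^\infty te^{t^2/2}\cdot2e^{-(t+2)^2/2}\,dt\le2 .
\]
With probability at least $1-\delta$, the averages of $h_j$ over all indices and over $S$ are both at most $4/\delta$. The first bound gives $|z|_{(j)}\le\lambda_j$ for all $j$. Since $|y|_{(s+j)}\le|z|_{(j)}$, it follows that $\wh s\le s$. The second bound and Jensen's inequality give
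\[
\|z_S\|\le\sqrt{s\wh v}\,\big\{2+\sqrt{2\log(4/\delta)}\big\}.
\]
Next, $|y-\wh\theta|_{(j)}=\min(|y|_{(j)},\lambda_{\wh s})\le\lambda_{\lceil j/2\rceil}$. This is clear for $j\le2\wh s$, and for $j>2\wh s$ it follows from $|y|_{(j)}\le\lambda_{j-\wh s}$. Using $s!\ge(s/e)^s$, we obtain
\[
\|(y-\wh\theta)_S\|\le\sqrt{s\wh v}\,\big[2+\sqrt{2\log\{8ed/(s\delta)\}}\big].
\]
Finally, $\wh\theta_{S^c}$ has at most $\wh s$ nonzero entries. Its $j$-th largest absolute entry is at most $\lambda_j-\lambda_{\wh s}\le\sqrt{2\wh v\log(\wh s/j)}$, so $\|\wh\theta_{S^c}\|\le\sqrt{2s\wh v}$.

Each of these three vectors has at most $s$ nonzero entries, so its $\ell_a$ norm is at most $s^{1/a-1/2}$ times its Euclidean norm. Add the three bounds and use
\[
4+\sqrt2+\sqrt{2\log(4/\delta)}+\sqrt{2\log(8e/\delta)}\le9\sqrt{\log(4/\delta)}.\qedhere
\]
\end{proof}

We now prove the theorem. By (A3), $\zeta\to0$. By Lemma \ref{l1}, with probability at least $1-C/n$, the event $\mathcal G$ holds and $\epsilon^2\le C\zeta$. Condition on such $G$ and $P_0$. The right side of \eqref{Aconc} is at most $C\sqrt\zeta$. By Proposition \ref{p1}(a), the vector $z=\vecc\{\Sigma^{1/2}(\Gamma+R)A^{-1/2}\}$ satisfies the hypothesis of Lemma \ref{l2} with $v_1=(1+C\sqrt\zeta)v$. Also, $y=\vecc B+z$ with probability at least $1-1/n$.

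It remains to control $\wh v$. Both $\wh A$ and each minimized weighted sum of squares are monotone and homogeneous in the weights. With weights $G_i/\tau$, they would be $A/\tau$ and a variable distributed as $\tau^{-1}\Sigma_{jj}\chi^2_{|\mathcal I|-q}$. The bound on the weights, \eqref{Aconc}, and a union bound over the $p$ chi-squared variables give
\[
\Big|\frac{\wh v}{(1+\zeta^{1/4})v}-1\Big|\le C\sqrt\zeta
\]
with probability at least $1-C/n$. For large $n$ this implies $v_1\le\wh v\le(1+\zeta^{1/4})^2v$. Lemma \ref{l2} completes the proof.\qed

\section{Proof of Theorem \ref{t2}}

Let $\Psi_m$ be the multiple of $S_m^{-1/2}\Sigma_mS_m^{-1/2}$ with trace $p_m$. Then
\[
\Psi:=\Psi_M\otimes\cdots\otimes\Psi_1=pP\Sigma P/\tau .
\]
Put $\beta=\bar p/\sqrt{Np}$. The definitions of $\gamma$ and $N$ give
\begin{equation}\label{sizes}
\bar p/N\le\gamma^4,\qquad \sqrt p\,\beta^2\le\gamma^4,\qquad (\log n)^4/\sqrt{\min(n,p)}\le\gamma^6 .
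\end{equation}
We first study the second batch of contrasts. In the next lemma, all expectations are conditional on $P$.

\begin{lemma}\label{l3}
Suppose that $\|\Psi_m-I\|\le1/2$ for all $m$, and let
\[
F=\sum_m\Psi_M\otimes\cdots\otimes\Psi_{m+1}\otimes(\wh\Psi_m-\E\wh\Psi_m)\otimes\Psi_{m-1}\otimes\cdots\otimes\Psi_1 .
\]
There is an event $\mathcal H$, determined by the $U_l$ and of probability at least $1-Ce^{-\bar p}$, with the following properties.
\begin{enumerate}[(a)]
\item On $\mathcal H$, $\|F\|\le C\beta$ and $\|\wh\Psi-\Psi-F\|_F\le C\gamma^4$.
\item Let $\Lambda$ be a fixed symmetric $q\times q$ matrix with $\|\Lambda\|\le1$. Mix $N(0,I-\Lambda\otimes F)$ over the law of $F$ given $\mathcal H$. The total variation distance from this mixture to $N(0,I)$ tends to zero, uniformly in $\Lambda$ and $\Psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $U_l$ are independent copies of $U=\Psi^{1/2}g/\|\Psi^{1/2}g\|$, with $g\sim N(0,I_p)$. This is a $C$-Lipschitz image of a uniform point on the sphere, so (F2) applies to functions of $U$.

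We begin with the bias. In the eigenbasis of $\Psi$, with eigenvalues $a_j$, the matrix $\E(pUU^T)$ is diagonal. Its entries are $a_j\E(g_j^2/Q)$, where $Q=p^{-1}\sum_la_lg_l^2$ has mean one. Write
\[
1/Q=1-(Q-1)+(Q-1)^2/Q .
\]
We have $\E\{g_j^2(Q-1)\}=2a_j/p$. For large $p$, H\"older's inequality gives $\E\{g_j^2(Q-1)^2/Q\}\le C/p$. Thus $\|\E(pUU^T)-\Psi\|\le C/p$. Averaging the $p_{-m}$ diagonal blocks that correspond to mode-$m$ fibers gives $\|\E\wh\Psi_m-\Psi_m\|\le C/p$.

For a unit vector $x\in\mathbb R^{p_m}$, the function $h=\|U_{(m)}^Tx\|$ is $1$-Lipschitz in $U$, and $\E h\le C/\sqrt{p_m}$. In the decomposition
\[
h^2-\E h^2=2(\E h)(h-\E h)+\{(h-\E h)^2-\operatorname{var}h\},
\]
the first term has sub-Gaussian norm at most $C/\sqrt{pp_m}$, and the second has sub-exponential norm at most $C/p$. Apply the inequalities of Hoeffding and Bernstein over a $1/4$-net of size $9^{p_m}$, and use $\bar p\le N$. This shows that
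\[
\mathcal H=\big\{\max_m\|\wh\Psi_m-\E\wh\Psi_m\|\le C\beta\big\}
\]
has probability at least $1-Ce^{-\bar p}$. On $\mathcal H$ we have $\|F\|\le C\beta$, and expanding the Kronecker product gives $\|\wh\Psi-\Psi-F\|\le C(\beta^2+1/p)$. Part (a) follows from \eqref{sizes}.

For (b), let $\varphi_W$ be the density of $N(0,W)$. For symmetric $d\times d$ matrices $W_1,W_2$ of norm less than $1/2$, Gaussian integration and the series for $\log\det$ give
\[
\int\frac{\varphi_{I-W_1}\varphi_{I-W_2}}{\varphi_I}=\det(I-W_1W_2)^{-1/2}\le\exp\big\{\tfrac12\tr(W_1W_2)+d\|W_1\|^2\|W_2\|^2\big\}.
\]
Let $(F',\mathcal H')$ be an independent copy of $(F,\mathcal H)$. The $\chi^2$ divergence of the mixture from $N(0,I)$ then satisfies
\begin{equation}\label{chi}
1+\chi^2\le\Pr(\mathcal H)^{-2}e^{Cp\beta^4}\,\E\big[1_{\mathcal H'}\exp\{\tfrac12\tr(\Lambda^2)\tr(FF')\}\big].
\end{equation}
Fix $F'$ with $\|F'\|\le C\beta$, and define symmetric matrices $Q_m$ by
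\[
x^TQ_mx=\tr\{(\Psi_M\otimes\cdots\otimes xx^T\otimes\cdots\otimes\Psi_1)F'\},
\]
with $xx^T$ in position $m$. Then $\|Q_m\|\le p_{-m}\|F'\|$. The variable $\tr(FF')$ is the centered average, over $l\le N$, of $\sum_mp_m\tr(U_{l(m)}^TQ_mU_{l(m)})$. Each of these is a $Cp\beta$-Lipschitz function of $U_l$. By (F2) and independence,
\[
\|\tr(FF')\|_{\psi_2}\le C\beta\sqrt{p/N}=C\bar p/N\le C\gamma^4 .
\]
So the right side of \eqref{chi} is at most $\Pr(\mathcal H)^{-2}e^{C\gamma^8}$. This tends to one, because $\bar p\ge p^{1/M}\to\infty$.
\end{proof}

We now prove the theorem.

\medskip\noindent\emph{Step 1: whitening.}
In the first batch, $D_l/\|P_0D_l\|=Z_l'/\|P_0Z'_l\|$. By Lemma \ref{l1} and Bernstein's inequality, uniformly in $l$,
\[
\|P_0Z_l'\|^2/\tr(P_0\Sigma P_0^T)=1+O_P\big(\sqrt{\log(n)/k}\big)=1+O_P(\gamma^3).
\]
The first mode-$m$ fiber of $Z'_l$ is normal with covariance proportional to $\Sigma_m$. So (F1) and \eqref{sizes} give $\|\Psi_m-I\|=O_P(\gamma^2)$.

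Hence the event that $\mathcal G$ holds and $\max_m\|\Psi_m-I\|\le\gamma^{3/2}$ has probability tending to one. We work on this event, which is determined by $(G,P)$. On it, $r\ge p/2$, so $\epsilon^2\le2(\log n)^4/p$. Also, the right side of \eqref{Aconc} is $O(\gamma^2)$.

\medskip\noindent\emph{Step 2: the target covariance.}
Let $\tau^*$ be $e^\gamma\tau$ rounded upward to the same random grid, so that $e^\gamma\le\tau^*/\tau\le e^{2\gamma}$. Proposition \ref{p1}(a) and the concentration of the average of the $G_i$ give $\log(\tau\bar w)=O_P(\gamma^2)$. On the logarithmic scale, the grid has mesh $\gamma$ and an independent uniform shift. Therefore $\Pr(\wh\tau\ne\tau^*)\to0$, and we may replace $\wh\tau$ by $\tau^*$ throughout.

After this replacement, $\wh V$ is a function of $(G,P,\omega)$, and we condition on these variables. We have
\[
\wh V^{-1/2}V\wh V^{-1/2}=(\tau/\tau^*)\,I_q\otimes\Psi .
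\]
For large $n$, this matrix has spectrum in $[e^{-3\gamma},1]$. This proves the first claim.

\medskip\noindent\emph{Step 3: the law of the error.}
Put
\[
\Lambda=\frac{\tau}{\tau^*}(n\Sigma_X)^{1/2}A^{-1}(n\Sigma_X)^{1/2},
\]
and define $\wh\Lambda$ in the same way with $\tau\wh A$ in place of $A$. Then $\|\Lambda\|\le e^{-\gamma}\{1+O(\gamma^2)\}$. Proposition \ref{p1}(c) and \eqref{sizes} give $\sqrt p\,\|\wh\Lambda-\Lambda\|=O_P(\gamma^6)$. With probability tending to one,
\begin{equation}\label{err}
\wh V^{-1/2}\vecc(\BN-B)=\wh V^{-1/2}\vecc\{\Sigma^{1/2}(\Gamma+R)A^{-1/2}\}+z',
\end{equation}
where, given the data, $z'\sim N(0,I-\wh\Lambda\otimes\wh\Psi)$. We make three changes to \eqref{err}, each of which costs $o(1)$ in total variation.

First, we condition on $\mathcal H$. This does not affect $(\Gamma,R)$, which is independent of the $U_l$.

Second, we replace the covariance of $z'$ by $I-\Lambda\otimes(\Psi+F)$. Since $\beta\le\gamma^2$, this matrix is at least $(\gamma/2)I$ for large $n$. By Lemma \ref{l3}(a), it differs from the original covariance by $O_P(\gamma^4)$ in Frobenius norm. In particular, the original covariance is positive definite with probability tending to one. By (F3), the conditional cost of the replacement is $O_P(\gamma^3)$.

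Third, $z'$ is now independent of $(\Gamma,R)$, so we may replace $\Gamma+R$ by $\Gamma$. By Proposition \ref{p1}(b), the cost is at most $C\epsilon^2\sqrt p\le C\gamma^6$.

The first term of \eqref{err} is now $N(0,\Lambda\otimes\Psi)$. Given $F$, the sum is therefore $N(0,I-\Lambda\otimes F)$. By Lemma \ref{l3}(b), its law is within $o(1)$ of $N(0,I)$. This holds conditionally on $(G,P,\omega)$, which determine $\wh V$, so the second claim follows. No bound above depends on $B$, $\Sigma$ or $\nu\ge\nu_0$.

If $\Sigma$ is known, use no contrasts, take $P=\Sigma^{-1/2}$ and $\wh\Psi=I$, and delete the first term in the definition of $\gamma$. Then $\Psi=I$, and Steps 2 and 3 apply with $F=0$.\qed

\section{Proof of Theorem \ref{t3}}

The parameter set is a cone that contains a line, and one can always add independent normal noise to an observation. Hence
\begin{equation}\label{mono}
0<\phi(W)<\infty,\qquad \phi(tW)=\sqrt t\,\phi(W),\qquad \phi(W)\le\phi(W')\ \text{ if }W\preceq W'.
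\end{equation}

\medskip\noindent\emph{Part (a).}
Enumerate the positive definite matrices with rational entries. For each such $W$, fix a rule $T_W$ whose error exceeds $e^\gamma\phi(W)$ with probability at most $\delta$ in the Gaussian model. Given the data, take the first $W$ with $\wh V\preceq W\preceq e^\gamma\wh V$. Add a draw from $N(0,W-\wh V)$ to $\vecc\BN$, and apply $T_W$.

By Theorem \ref{t2}, the error exceeds $e^\gamma\phi(W)$ with probability at most $\delta+o(1)$. With probability tending to one, $W\preceq e^{4\gamma}V$. In that case $e^\gamma\phi(W)\le e^{3\gamma}\phi(V)$ by \eqref{mono}.

\medskip\noindent\emph{Part (b).}
Let $A_n=\sum_{i\le n}G_iX_iX_i^T$ and $\alpha=C\sqrt{\log(n)/n}$. By Bernstein's inequality, the event $A_n\preceq(1+\alpha)n\Sigma_X$ has probability at least $1-1/n$.

Suppose that we observe $y\sim N(\vecc B,V/(1+\alpha))$. Draw $G$ conditionally on the event above, and add normal noise to $y$ so that its covariance becomes $A_n^{-1}\otimes\Sigma$. The result has the conditional law of the weighted least squares estimator with weights $G_i$. Given $G$, the residuals of that estimator are independent of it, and their law is free of $B$. We can therefore simulate them too. This produces a sample from \eqref{model} conditioned on the event.

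If an estimator violated (b), applying it to this sample would give a Gaussian rule whose error exceeds $\phi(V)/(1+\alpha)$ with probability at most $\delta$. This contradicts $\phi\{V/(1+\alpha)\}=\phi(V)/\sqrt{1+\alpha}$.

\medskip\noindent\emph{Part (c).}
This is the in-probability form of the classical constant (Donoho et al.\ 1992; Su and Cand\`es 2016), and we include a short proof. The upper bound is Lemma \ref{l2}.

For the lower bound, take $v=1$ and fix $t\in(0,1/2)$. Form $s$ disjoint groups of $b=\lfloor d/s\rfloor$ coordinates. In each group, independently, put the value $\mu=\sqrt{2(1-2t)\log b}$ at a uniformly chosen position. All other coordinates are zero.

Fix an estimator and a group. Let $\mathcal L$ be the set of positions in the group at which the estimate exceeds $t\mu$ in absolute value. Reset $\mathcal L$ to the empty set if it has more than $1+t^{-2}$ elements. Unless the true position is in $\mathcal L$, the group contributes at least $(1-t)^a\mu^a$ to $\|\wh\theta-\theta\|_a^a$.

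Condition on the positions in the other groups. Let $\Pr_j$ be the law when the position in this group is $j$, and let $\Pr_0$ be the law when this group has no signal. Under $\Pr_j$, the log-likelihood ratio against $\Pr_0$ is $N(\mu^2/2,\mu^2)$. It exceeds $(1-t)\log b$ with probability $o(1)$. Therefore
\[
\frac1b\sum_j{\Pr}_j(j\in\mathcal L)\le b^{-t}\sum_j{\Pr}_0(j\in\mathcal L)+o(1)\le(1+t^{-2})b^{-t}+o(1)\to0 .
\]
By Markov's inequality, with probability tending to one, at least $(1-t)s$ groups contribute the stated amount. Thus $\|\wh\theta-\theta\|_a\ge(1-t)^2s^{1/a}\mu$ with probability tending to one, uniformly over estimators. Letting $t\to0$ completes the proof.\qed

\end{document}
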